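# On when vehicular lattice formations need asymmetric control for a size-independent stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao and Barooah showed that asymmetric gains give a lattice formation of double integrators a stability margin independent of its size, and argued that heterogeneous symmetric gains have little effect on its scaling. We ask whether asymmetry is necessary. We consider static symmetric gains in $[0,1]$, chosen separately for position and velocity on each link, with reference vehicles on one face of the lattice.

With relative position and relative velocity feedback, asymmetry is unnecessary on every lattice with at least two columns: all closed-loop eigenvalues can be placed at $-1$. For the 1-D platoon of $N$ vehicles it is necessary, since every symmetric design has margin $O(N^{-1/3}\log^{5/2}N)$. An explicit symmetric design nevertheless attains $\frac13N^{-2/3}$, against order $1/N^2$ for homogeneous gains. With absolute velocity feedback, the symmetric margin is at most $N_1^{-1/2}$, where $N_1$ is the depth of the lattice.

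We also determine the precision that symmetric control requires. Under relative gain errors of size $\delta\le1/2$, its worst-case margin is at most $\log(9/\delta)/N_1$. With relative velocity feedback, the order $1/N_1$ is attained for every fixed $\delta\le 1/2$. On lattices with at least two columns, a size-independent margin can be retained exactly when $\delta$ is exponentially small in $N_1$.

## I. Introduction

We consider a large formation of double integrators, each controlled from measurements relative to its neighbors in a lattice. The stability margin is the distance from the closed-loop spectrum to the imaginary axis. The control is *symmetric* if the two ends of each link use the same gains, so that the link acts as a spring and a damper. Two feedback types are standard: relative position and relative velocity (RPRV), and relative position and absolute velocity (RPAV).

With homogeneous symmetric gains the margin is of order $1/N_1^2$, where $N_1$ is the number of layers of vehicles behind the reference vehicles [2]–[5]. A vanishingly small asymmetry improves this to order $1/N_1$ [2]–[4]. Hao and Barooah [1] proved that a fixed asymmetry keeps the margin away from zero. For RPRV platoons, that design amplifies disturbances exponentially in the length [6].

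Heterogeneous gains are set aside in [1] on the ground that they hardly affect the scaling. For RPRV feedback, however, the supporting results [1], [3] assume either that the heterogeneity is small or that the velocity gains are proportional to the position gains. This leaves a basic question: *is asymmetry needed at all?*

In this paper we answer the question for every lattice considered in [1] and for both feedback types. The table gives the best margin attainable with symmetric gains in $[0,1]$.

| Setting | Best margin |
|---|---|
| RPRV, 1-D platoon | between $\frac13N^{-2/3}$ and $O(N^{-1/3}\log^{5/2}N)$ |
| RPRV, at least two columns | at least $1$ |
| RPAV, any lattice | at most $N_1^{-1/2}$ |
| RPRV, any lattice, fixed relative gain tolerance $\delta\in(0,\frac12]$ | $\Theta(1/N_1)$ |

We do not determine the exact exponent in the first row.

The closest earlier construction is due to Pates [7, Lemma 1]. He showed that the closed-loop matrix of a bidirectional platoon factors into two bidiagonal matrices when all gains equal $1$ except for one position gain, which is $0$. He used this to obtain length-independent sensitivity functions. That platoon has an eigenvalue at the origin, so its margin is zero. Our lattice design uses the same constant-coefficient factorization with a different end condition. Our platoon design requires a new one with variable coefficients.

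The underlying idea of impedance matching is classical. See [8] for platoons and [9] for the string without spectrum. Factoring a second-order loop into first-order loops is also the principle of serial consensus [10].

Section II states the problem and the result for the platoon, which is proved in Section III. Section IV treats $D$-dimensional lattices, and Section V treats inexact gains. Section VI is a summary. The appendix shows that the $O(1/N_1^2)$ law does persist on square lattices if the ratios of velocity gains to position gains are bounded.

## II. Problem statement and result for 1-D platoon

### A. Problem statement

There are $N$ vehicles, with tracking errors obeying $\ddot{\tilde p}_j=u_j$. Reference vehicles have zero error. Let $\mathcal N_j$ be the set of neighbors of $j$ in the information graph. The control laws are

$$
\begin{aligned}
\text{RPRV:}\quad u_j&=-\sum_{m\in\mathcal N_j}k_{jm}(\tilde p_j-\tilde p_m)-\sum_{m\in\mathcal N_j}b_{jm}(\dot{\tilde p}_j-\dot{\tilde p}_m),\\
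\text{RPAV:}\quad u_j&=-\sum_{m\in\mathcal N_j}k_{jm}(\tilde p_j-\tilde p_m)-b_j\dot{\tilde p}_j .
\end{aligned}
$$

**Definition 1.** A *symmetric design* is a choice of gains in $[0,1]$ with $k_{jm}=k_{mj}$ and $b_{jm}=b_{mj}$. The gains may depend on the size of the formation. The *stability margin* is $S=-\max\Re s$, the maximum being over the closed-loop eigenvalues.

Replacing $(k,b)$ by $(a^2k,ab)$ multiplies every eigenvalue by $a$. Any other fixed upper bounds on the gains would therefore change only constants. Throughout, $c$ and $C$ denote positive absolute constants.

The closed-loop eigenvalues are the $2N$ roots of $\det Q(s)$, where

$$Q(s)=s^2I+sB+K .$$

Here $K$ is the grounded Laplacian of the position gains. The matrix $B$ is the grounded Laplacian of the velocity gains (RPRV) or $\operatorname{diag}(b_j)$ (RPAV). Both are positive semidefinite.

We use two elementary facts. If $Q(s)x=0$ and $\|x\|=1$, then

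$$s^2+(x^*Bx)s+x^*Kx=0. \tag{1}$$

In particular, $S\ge0$. Also, $Q(s)$ is symmetric and nonsingular for real $s>-S$, and it is positive definite for large $s$. Hence

$$Q(s)\succ0\qquad\text{for all real } s>-S. \tag{2}$$

In the platoon we number the vehicles **from the rear**. Vehicle $1$ is last, and the reference has index $N+1$. Link $j$ joins $j$ and $j+1$ and has gains $k_j,b_j$. We write $w_j(s)=k_j+b_js$.

### B. Result

The next proposition collects the earlier results with which ours should be compared.

**Proposition 1.** *Consider the platoon with RPRV feedback.*

1. *[3, Theorem 1 and Lemma 1] In a PDE approximation, symmetric control has margin of order $1/N^2$ if the gains are nearly homogeneous, or if they are proportional and bounded above and below.*
2. *[1, Appendix] With bounded symmetric gains and $b_j/k_j$ constant, $S\to0$ as $N\to\infty$.*
3. *[1, Theorem 1] With front gains $(1+\epsilon)(k_0,b_0)$ and back gains $(1-\epsilon)(k_0,b_0)$, where $0<\epsilon<1$, one has $S\ge\min\{b_0(1-\sqrt{1-\epsilon^2}),\,k_0/b_0\}$.*

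Our result for the platoon is the following.

**Theorem 1.** *Consider the platoon with RPRV feedback.*

1. *For every $N$ there is a symmetric design with positive gains whose eigenvalues are all real and whose margin is $S=\frac13N^{-2/3}$.*
2. *For $N\ge2$, every symmetric design satisfies $S\le CN^{-1/3}(\log N)^{5/2}$.*

**Remark 1.** Heterogeneity alone thus improves on the $1/N^2$ law, and even on the $1/N$ law of small asymmetry. It cannot make the margin of a platoon size-independent.

**Remark 2.** In [3] and in [1, Definition 1], a platoon is called symmetric when each *vehicle* uses equal front and back gains. Theorem 1 holds for that notion too.

Let $(Xx)_j=x_j-x_{j+1}$ with $x_{N+1}=0$, and let $W=\operatorname{diag}(w_j)$. Then $Q=s^2I+X^TWX$ is similar to $s^2I+WXX^T$. The latter describes the platoon in which the $j$-th vehicle from the front applies $(k_j,b_j)$ to each of its neighbors.

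## III. Stability margin of the 1-D vehicular platoon

### A. A graded design

Let $\alpha_1=\beta_1=1$, and define

$$\alpha_{j+1}=\frac{\alpha_j\beta_j}{\alpha_j+\beta_j},\qquad \beta_{j+1}=\alpha_j+\beta_j+\alpha_{j+1}. \tag{3}$$

With $a=\frac13N^{-2/3}$, choose

$$b_j=a(\alpha_j+\beta_j)\ \ (j\le N),\qquad k_j=a\beta_{j+1}b_j\ \ (j<N),\qquad k_N=a^2\alpha_N\beta_N. \tag{4}$$

**Lemma 1.** *Let $R$ be lower bidiagonal with $R_{jj}=a\beta_j$ and $R_{j+1,j}=-b_j$. With the gains (4),*

$$Q(s)=(sI+R^T)(sI+R). \tag{5}$$

*Moreover, $j^{2/3}\le\beta_j\le(4j-3)^{2/3}$ for all $j\ge1$.*

*Proof.* We must show that $B=R+R^T$ and $K=R^TR$. By scaling we may take $a=1$. Put $b_0=k_0=0$. For $1\le j\le N$, (3) gives

$$b_{j-1}=\beta_j-\alpha_j,\qquad k_{j-1}=\beta_j^2-\alpha_j\beta_j .$$

Thus $B_{jj}=b_{j-1}+b_j=2\beta_j$. For $j<N$ we have $k_j=b_j^2+\alpha_j\beta_j$, so $K_{jj}=\beta_j^2+b_j^2$. Also $K_{NN}=\beta_N^2$. The off-diagonal entries are $B_{j,j+1}=-b_j$ and $K_{j,j+1}=-b_j\beta_{j+1}$. This proves (5).

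Next let $\sigma_j=\beta_j/\alpha_j$. By (3),

$$\sigma_{j+1}=\sigma_j+3+\frac1{\sigma_j},\qquad \alpha_{j+1}=\frac{\alpha_j\sigma_j}{1+\sigma_j}.$$

Hence $3j-2\le\sigma_j\le4j-3$. The same relations give

$$\frac{\alpha_{j+1}^3\sigma_{j+1}}{\alpha_j^3\sigma_j}=\frac{\sigma_j^3+3\sigma_j^2+\sigma_j}{(1+\sigma_j)^3}<1,\qquad \alpha_{j+1}^3(\sigma_{j+1}-1)=\frac{\alpha_j^3\sigma_j^2}{1+\sigma_j}\ge\alpha_j^3(\sigma_j-1).$$

Since $\alpha_1^3\sigma_1=1$ and $\alpha_2^3(\sigma_2-1)=\frac12$, we obtain $\frac12\le\alpha_j^3\sigma_j\le1$. Equivalently, $\frac12\sigma_j^2\le\beta_j^3\le\sigma_j^2$. The stated bounds follow, because $\beta_1=1$ and $\sigma_j\ge2j$ for $j\ge2$. ∎

*Proof of Theorem 1, part 1.* For $j\le N$ we have $\alpha_j+\beta_j\le\beta_{j+1}\le(5N)^{2/3}<1/a$. The gains (4) therefore lie in $(0,1]$. By (5), the eigenvalues are the numbers $-a\beta_j$, each taken twice. The rightmost is $-a$. ∎

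As a check, take $N=2$ before scaling, that is, with $a=1$. Then $w_1=5+2s$ and $w_2=\frac54+3s$, and

$$\det Q=s^4+s^2(2w_1+w_2)+w_1w_2=(s+1)^2\left(s+\tfrac52\right)^2.$$

**Remark 3.** The design has $k_j$ of order $(j/N)^{4/3}$ for $j<N$, but $k_N$ of order $1/N$. It was suggested by radial waves in a three-dimensional ball cut into shells of equal mass. The last vehicle is the center. The link to the reference plays the role of the radiation condition $u_t+u_r+u/r=0$, which absorbs radial waves exactly [11].

### B. An upper bound for all symmetric designs

Fix a symmetric design with $S>0$. By (2), all $k_j$ are positive. Let $T(s)$ be the transfer function from the position of the reference to that of the last vehicle. We show that a large margin forces $|T(i\omega)|$ to grow at least linearly over a band of low frequencies, and that passivity limits this growth.

Summing the equations of vehicles $1,\dots,j$ gives

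$$w_j(s)(x_{j+1}-x_j)=s^2(x_1+\dots+x_j),\qquad 1\le j\le N, \tag{6}$$

and $T=x_1/x_{N+1}$. Put $\tau_j=b_j/k_j$. Write the eigenvalues as $-1/\nu_m$, so that $|\nu_m|\le1/S$. Since $Q$ is tridiagonal,

$$T(s)=w_N[Q^{-1}]_{1N}=\frac{\prod_j w_j(s)}{\det Q(s)}=\frac{\prod_{j=1}^N(1+\tau_js)}{\prod_{m=1}^{2N}(1+\nu_ms)}. \tag{7}$$

Define

$$\Gamma=\sum_{j=1}^N\frac j{k_j}\ \ge\ \frac{N^2}2,\qquad t=2\sqrt{\Gamma(1+\log N)} .$$

By (6), $T(s)=1-\Gamma s^2+O(s^3)$ near $0$. Comparing with the logarithm of (7) yields

$$\sum_j\tau_j=\sum_m\nu_m,\qquad \sum_j\tau_j^2-\sum_m\nu_m^2=2\Gamma. \tag{8}$$

**Lemma 2.** *For real $p>0$, $e^{-tp}\le T(p)\le1$.*

*Proof.* Solve (6) with $s=p$ and $x_1=1$. The $x_j$ increase, so $0<T(p)\le1$. Let $z_j$ be the mean of $x_1,\dots,x_j$, with $z_0=0$. Then $z_j\le z_{j-1}+x_j/j$ and $x_{j+1}\le x_j+p^2(j/k_j)z_j$. Hence, for any $\eta>0$,

$$x_{j+1}+\eta z_j\le\Big(1+\frac{p^2j}{\eta k_j}\Big)\Big(1+\frac\eta j\Big)(x_j+\eta z_{j-1}).$$

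It follows that $\log x_{N+1}\le p^2\Gamma/\eta+\eta(1+\log N)$. Minimizing over $\eta$ gives the claim. ∎

The next lemma expresses passivity. Its last step is the standard proof of Kolmogorov's inequality for functions with positive real part.

**Lemma 3.** *For every $p\in(0,1]$ there is $\omega\in[p/2,p]$ with $|T(i\omega)|^2\le C/p$.*

*Proof.* Put $G=Q^{-1}$, $H=sG_{11}$ and $Z=w_N(1-w_NG_{NN})/s$. These functions are analytic in $\Re s\ge0$; by (6), the singularity of $Z$ at $0$ is removable.

For $\kappa\in\mathbb C$, let $x=G(w_Ne_N+\kappa se_1)$ and $x_{N+1}=1$. Expanding $x^*Qx$ gives

$$s\sum_{j\le N}|x_j|^2+\sum_{j\le N}\Big(b_j+\frac{k_j}s\Big)|x_{j+1}-x_j|^2=\frac{w_N(1-x_N)}s+\kappa\bar x_1 .$$

For $\Re s>0$ the left side has positive real part. On the right, $w_N(1-x_N)/s=Z-\kappa T$ and $x_1=T+\kappa H$. Taking $\kappa=\mp i\sqrt p$ shows that both functions

$$h_\pm=Z+pH\pm2i\sqrt p\,T$$

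have positive real part in the open right half-plane.

We now bound them at $s=p$. Since $Q(p)\succeq p^2I$, we have $0<pH(p)\le1$. Also, $pZ(p)$ is the minimum of

$$\sum_{j\le N}\big[p^2x_j^2+w_j(p)(x_{j+1}-x_j)^2\big]\quad\text{subject to } x_{N+1}=1 .$$

The trial vector $x_j=(1+p)^{j-N-1}$ and the bound $w_j(p)\le1+p$ give

$$0\le pZ(p)\le p^2(2+p)\sum_{m\ge1}(1+p)^{-2m}=p .$$

Together with Lemma 2, this gives $|h_\pm(p)|\le4$.

The functions $\Re\sqrt{h_\pm}$ are positive and harmonic, and they are at least $|h_\pm|^{1/2}/\sqrt2$. A positive harmonic function dominates the Poisson integral of its boundary values. Therefore

$$\int_{\mathbb R}\big(|h_+(i\omega)|^{1/2}+|h_-(i\omega)|^{1/2}\big)\frac{p\,d\omega}{\pi(p^2+\omega^2)}\le4\sqrt2 .$$

The interval $[p/2,p]$ has Poisson mass at least $1/(4\pi)$. It thus contains a point where both $|h_\pm(i\omega)|\le C$. Since $4i\sqrt p\,T=h_+-h_-$, the lemma follows. ∎

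**Lemma 4.** *Suppose that $S\ge N^{-1/3}$ and that $N$ exceeds a suitable absolute constant. Put*

$$d=\lceil\log_2N\rceil,\qquad \theta=6d^2/S,\qquad p_*=(4\theta t)^{-1/2}.$$

*Then $|T(i\omega)|^2\ge c\,\Gamma\omega^2$ for $0<\omega\le p_*$.*

*Proof.* We first use Lemma 2 and interpolation to show that the real number $\sum_m\nu_m^2$ satisfies

$$\sum_m\nu_m^2\le4\theta t+\sum_j\min\{\tau_j^2,\,2\theta\tau_j\}. \tag{9}$$

Take the nodes $p_l=\frac S3\sin^2\frac{l\pi}{2d}$ for $0\le l\le d$. Let $\Lambda f=\sum_l g_lf(p_l)$ be the derivative at $0$ of the polynomial of degree at most $d$ that interpolates $f$ at these nodes.

By Lagrange's formula, $g_0=-\sum_{l\ge1}1/p_l$ and $g_l$ has sign $(-1)^{l-1}$. The Chebyshev polynomial of degree $d$, evaluated at $1-6p/S$, equals $(-1)^l$ at $p=p_l$ and has derivative $-\theta$ at $p=0$. Hence

$$\sum_{l}|g_l|=\theta,\qquad\sum_{l\ge1}1/p_l\le\theta. \tag{10}$$

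The interpolant of $p\mapsto1/(1+up)$ is

$$\frac1{1+up}\Big[1-\prod_{l=0}^d\frac{u(p_l-p)}{1+up_l}\Big].$$

Consequently,

$$\Lambda\Big(\frac1{1+up}\Big)=-u\,(1-\chi(u)),\qquad \chi(u)=\prod_{l=1}^d\frac{up_l}{1+up_l}.$$

For complex $u$ with $|u|\le1/S$ we have $|\chi(u)|\le2^{-d}\le1/N$. For $u>0$, (10) gives $0\le1-\chi(u)\le\min\{1,\theta/u\}$.

Apply $\Lambda$ to the function

$$\varphi(p)=\frac{\log T(p)}p=\sum_j\int_0^{\tau_j}\frac{du}{1+up}-\sum_m\int_0^{\nu_m}\frac{du}{1+up},\qquad 0\le p\le \frac S3,$$

where the integrals are taken along segments. Lemma 2 and (10) give $|\Lambda\varphi|\le\theta t$. On the other hand,

$$\frac12\sum_m\nu_m^2=\Lambda\varphi+\sum_j\int_0^{\tau_j}u(1-\chi)\,du+\sum_m\int_0^{\nu_m}u\chi\,du .$$

The last sum has modulus at most $S^{-2}\le\theta t$. This proves (9).

We now estimate $T(i\omega)$ for $0<\omega\le p_*$. All $o(\cdot)$ terms below are uniform over designs. Since $\theta\le6d^2N^{1/3}$ and $t\ge N$,

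$$N\theta^2=o(\Gamma),\qquad N(\theta\omega)^4\le\theta^2/N=o(1).$$

In particular, $|\sum\nu_m^2|\le2N/S^2=o(\Gamma)$. For large $N$, (8) then gives

$$\tau_j\le\sqrt{3\Gamma}\le t\ \text{ for all } j,\qquad \sum_{\tau_j>4\theta}\tau_j^2\ge\Gamma. \tag{11}$$

By (7), $|T(i\omega)|^2=\prod_j(1+\tau_j^2\omega^2)/\prod_m|1+\nu_m^2\omega^2|$. We use the inequality $\log|1+y|\le\Re y+|y|^2/2$, then (9), and then $4\theta t\omega^2\le1$. This gives

$$\log|T(i\omega)|^2\ge-1-o(1)+\sum_j\Big[\log(1+\tau_j^2\omega^2)-\omega^2\min\{\tau_j^2,2\theta\tau_j\}\Big].$$

There are two kinds of terms in the sum.

1. If $\tau_j\le4\theta$, the term is at least $-(4\theta\omega)^4/2$. These terms contribute at least $-o(1)$ in total.
2. If $\tau_j>4\theta$, put $y=\tau_j^2\omega^2$. By (11), $2\theta\tau_j\omega^2\le\frac12\min\{y,1\}$. The term is therefore at least
$$\log(1+y)-\tfrac12\min\{y,1\}\ \ge\ \log(1+y/8).$$
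For $y\le1$ the last inequality follows from $\log(1+y)\ge y\log2$. For $y\ge1$ it follows from $(1+y)/(1+y/8)\ge16/9>e^{1/2}$.

Hence $|T(i\omega)|^2\ge e^{-2}\prod_{\tau_j>4\theta}(1+\tau_j^2\omega^2/8)$. By (11), this is at least $e^{-2}\Gamma\omega^2/8$. ∎

*Proof of Theorem 1, part 2.* The eigenvalues sum to $-\operatorname{tr}B\ge-2N$, so $S\le1$. We may therefore assume that $N$ is large, and also that $S\ge N^{-1/3}$.

Apply Lemma 3 with $p=p_*$ and compare with Lemma 4. This gives $\Gamma p_*^3\le C$, that is,

$$\Gamma\le C\theta^{3/2}(\Gamma\log N)^{3/4}.$$

Hence $\theta\ge c\,\Gamma^{1/6}(\log N)^{-1/2}\ge cN^{1/3}(\log N)^{-1/2}$. Since $S=6d^2/\theta$, the result follows. ∎

## IV. Stability margin with $D$-dimensional lattice information graph

As in [1], the vehicles occupy $\{1,\dots,N_1\}\times\dots\times\{1,\dots,N_D\}$, and the reference vehicles occupy the layer with first coordinate $0$. Points at distance one are neighbors. A *column* is a line of $N_1$ vehicles parallel to the first axis. The platoon is the lattice with one column.

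With homogeneous symmetric gains, the margin is of order $1/N_1^2$ for both feedback types [4], [5]. With heterogeneous gains the two types behave very differently.

**Theorem 2.**

1. *With RPRV feedback, every lattice with at least two columns has a symmetric design with gains in $\{0,1\}$ whose $2N$ eigenvalues all equal $-1$. It also has a symmetric design with strictly positive gains and $S\ge\frac12$.*
2. *With RPAV feedback, every symmetric design on any lattice has $S\le N_1^{-1/2}$.*

**Remark 4.** Part 1 applies to square lattices of every dimension $D\ge2$. It needs neither the long-range links nor the additional reference vehicles that homogeneous symmetric control requires for a size-independent margin [1], [5]. It does set many gains to zero, and the positive values that replace them may have to be extremely small. Section V quantifies the precision that any such design requires.

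*Proof of Theorem 2.* 1) We first cover the vehicles by disjoint paths that begin and end next to the reference layer. The cross-section of the lattice is a grid, so it has a Hamiltonian path. Order the columns along that path and divide them into consecutive groups of two or three.

In a group of two, go out along one column and return along the other. In a group of three, go out along the first column and zigzag back through the other two, layer by layer. Each group yields a path $v_1,\dots,v_\ell$ with $2\le\ell\le3N_1$, both ends of which are adjacent to reference vehicles.

Assign the gains as follows:

- $k=b=1$ on the links of each path and on the reference link of $v_1$;
- $k=0$ and $b=1$ on the reference link of $v_\ell$;
- $k=b=0$ on all other links.

The paths decouple. On each path, $K$ and $B$ are tridiagonal with off-diagonal entries $-1$. The diagonal of $B$ is $(2,\dots,2)$, and that of $K$ is $(2,\dots,2,1)$.

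Let $R$ have $1$ on the diagonal and $-1$ on the subdiagonal. Then $B=R+R^T$ and $K=R^TR$; compare [7, Lemma 1]. So (5) holds, and each path contributes the factor $(s+1)^{2\ell}$ to $\det Q$. The statement about positive gains follows from continuity of the eigenvalues.

2) The eigenvalues sum to $-\operatorname{tr}B$. Since $B$ is diagonal, $\mathbf 1^TB\mathbf 1=\operatorname{tr}B\ge2NS$. Only the $N/N_1$ reference links contribute to $\mathbf 1^TK\mathbf 1$. By (2) and continuity,

$$0\le\mathbf 1^TQ(-S)\mathbf 1\le NS^2-2NS^2+N/N_1 .$$

Thus $S^2\le1/N_1$. ∎

**Remark 5.** The $\{0,1\}$ design has no exponentially large transients. The energy $\|R\tilde p\|^2+\|\dot{\tilde p}\|^2$ never increases, while $\|R\|\le2$ and $\|R^{-1}\|\le3N_1$. The Euclidean norm of the state thus never exceeds $6N_1$ times its initial value.

## V. Stability margin with inexact gains

**Definition 2.** Let $0<\delta\le\frac12$. The *robust margin* $S_\delta$ of a symmetric design is the least margin obtained when each gain is multiplied by its own factor in $[1-\delta,1+\delta]$, with symmetry preserved.

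Let $S_0$ denote the margin constructed above. Thus $S_0=\frac13N^{-2/3}$ for the platoon, and $S_0=1$ for lattices with at least two columns.

**Theorem 3.** *Consider any lattice with RPRV feedback, and let $0<\delta\le\frac12$.*

1. *Every symmetric design has $S_\delta\le\log(9/\delta)/N_1$.*
2. *There is a symmetric design, independent of $\delta$, with $S_\delta\ge c/N_1$.*
3. *If $\delta\le(16N_1)^{-5}$, the design (4) for the platoon, and the $\{0,1\}$ design of Theorem 2 otherwise, satisfy*
$$S_\delta\ge\min\Big\{\frac{S_0}2,\ \frac{\log(1/\delta)}{72N_1}\Big\}.$$

**Remark 6.** For fixed $\delta$, the best robust margin is $\Theta(1/N_1)$. For $e^{-S_0N_1}\le\delta\le(16N_1)^{-5}$, it is $\Theta(\log(1/\delta)/N_1)$. Between these two ranges, our bounds differ by at most a factor of order $\log N_1$.

On lattices with at least two columns, a size-independent robust margin is possible exactly when $\log(1/\delta)$ grows at least linearly in $N_1$.

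The proof of part 1 uses only a *common* error in the velocity gains. The asymmetric design of [1] keeps its size-independent margin under such an error, since the error merely changes $b_0$. On these lattices, then, asymmetry is needed for tolerance to error, though not for the margin itself.

*Proof of Theorem 3, part 1.* Let $\lambda_1$ be the smallest eigenvalue of $K$. Using the first coordinate of each vehicle as a test vector gives $\lambda_1\le3/N_1^2$. It suffices to prove

$$S_\delta\le\tfrac12\sqrt{\lambda_1}\,\log(9/\delta), \tag{12}$$

and the argument for this works on any graph. Since $\frac12\log18>1$, we may assume $S_\delta>\sqrt{\lambda_1}$. Then $\lambda_1>0$ by (2). For every real unit eigenvector $x$ of $K$ with eigenvalue $\lambda_1$, (2) at $s=-\sqrt{\lambda_1}$ gives

$$x^TBx<2\sqrt{\lambda_1}. \tag{13}$$

For complex $z$, let $f(z)$ be the largest real part of an eigenvalue of

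$$A(z)=\begin{bmatrix}0&K^{1/2}\\-K^{1/2}&-zB\end{bmatrix}. \tag{14}$$

The characteristic polynomial of $A(z)$ is $\det(s^2I+szB+K)$. Vesentini's theorem [12] states that the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to $e^{A(z)}$, it shows that the continuous function $f$ is subharmonic.

For $\Re z\ge0$ we have $A(z)+A(z)^*\preceq0$, so $f(z)\le0$. On $J=[1-\delta,1+\delta]$ we have $f\le-S_\delta$. Compare $f$ with

$$U(z)=\frac1{2\delta}\int_J\log\Big|\frac{z+\xi}{z-\xi}\Big|\,d\xi .$$

This function is continuous on the closed right half-plane and harmonic in its interior off $J$. It vanishes on the imaginary axis and at infinity. On $J$ it is at most $\log3+1+\log(1/\delta)\le\log(9/\delta)$.

The maximum principle therefore gives $f\le-S_\delta U/\log(9/\delta)$. For small real $z>0$ we have $U(z)\ge\frac1{2\delta}\int_J(2z/\xi)\,d\xi\ge2z$. Hence

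$$f(z)\le-\frac{2zS_\delta}{\log(9/\delta)}. \tag{15}$$

Finally, $A(0)$ is skew-symmetric. Its eigenspace for $i\sqrt{\lambda_1}$ consists of the vectors $(x,ix)$ with $Kx=\lambda_1x$. The first-order shifts of this semisimple eigenvalue are the eigenvalues of the perturbation compressed to the eigenspace [13, Ch. II]. Thus, for some $x$ as in (13),

$$f(z)\ge-\tfrac z2\,x^TBx+o(z)\ge-z\sqrt{\lambda_1}+o(z)\qquad(z\downarrow0).$$

Comparison with (15) proves (12). ∎

*Proof of Theorem 3, part 2.* Set the gains between columns to zero. Each column is then a platoon of $n=N_1$ vehicles, numbered from the rear. Let $[j]$ be the largest power of two dividing $j$, and take the nominal gains

$$b_j=1,\qquad k_j=\big(1+[j]^{3/2}/\sqrt n\big)^{-1}.$$

The weak springs concentrate the deformation at their dampers, and they occur at every length scale.

From now on, $k_j$ and $b_j$ denote the perturbed gains. They satisfy $\frac12\le b_j\le\frac32$ and $\frac1{4n}\le k_j\le\frac32$. For every power of two $\ell\le2n$ and every integer $m\ge0$,

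$$k_j\le\tfrac32\sqrt n\,\ell^{-3/2}\ \text{ if }\ell\mid j,\qquad \sum_{\substack{m\ell<j<(m+1)\ell\\ j\le n}}\frac1{k_j}\le6\ell. \tag{16}$$

For the second bound, note that the block contains at most $\ell/2^{r+1}$ indices with $[j]=2^r$. Hence $\sum[j]^{3/2}\le1.21\,\ell^{3/2}\le2\ell\sqrt n$ over the block.

Let $s$ be an eigenvalue, and put $\gamma=-\Re s$ and $\rho=|s|$. We may assume $\gamma\le1/(12n)$. Then $\Re w_j(s)\ge k_j/2$ for all $j$. In particular $s$ is not real, since otherwise $Q(s)\succ0$.

Let $x$ be a unit null vector of $Q(s)$, with $x_{n+1}=0$, and put $\Delta_j=x_{j+1}-x_j$. By (1),

$$\sum_jk_j|\Delta_j|^2=\rho^2,\qquad\sum_j|\Delta_j|^2\le2\sum_jb_j|\Delta_j|^2=4\gamma. \tag{17}$$

Thus $\gamma\ge\rho^2/6$, which settles the case $\rho>\frac1{10}$. Otherwise, let $\ell$ be the largest power of two not exceeding $\min\{2n,1/(10\rho)\}$.

Put $F_j=w_j(s)\Delta_j$ and $F_0=0$. For $m\ell<j<(m+1)\ell$, equation (6) gives

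$$k_j|\Delta_j|^2\le\frac{4|F_j|^2}{k_j}\le\frac8{k_j}\Big(|F_{m\ell}|^2+\rho^4\ell\sum_{m\ell<r\le j}|x_r|^2\Big).$$

Sum over these $j$ and over $m$. Using (16), (17) and $48\rho^2\ell^2\le\frac12$, we obtain

$$\frac{\rho^2}2\le\sum_{\substack{1\le j\le n\\ \ell\mid j}}\big(k_j+48\,\ell\,|w_j(s)|^2\big)|\Delta_j|^2. \tag{18}$$

The sum cannot be empty, so $\ell\le n$. Maximality of $\ell$ then gives $1/\ell<20\rho$. For $\ell\mid j$, (16) now yields

$$k_j\le\frac{3n}{2\ell^2}\le Cn\rho^2,\qquad \ell|w_j(s)|^2\le\frac92\Big(\frac n{\ell^2}+\ell\rho^2\Big)\le Cn\rho^2 .$$

By (17) and (18), $\rho^2\le Cn\rho^2\gamma$. Hence $\gamma\ge c/n$. ∎

*Proof of Theorem 3, part 3.* Zero gains remain zero, so we may work on a single path, of length $\ell$, on which (5) holds. Write $r_j=R_{jj}$. In both designs $|R_{j+1,j}|\le r_{j+1}$. Using Lemma 1 for the platoon, we also have

$$r_j\ge S_0,\qquad\sum_j r_j^{-1}\le9N_1,\qquad \ell\sum_jr_j^{-2}\le36N_1^{7/3}.$$

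Let $\gamma$ be the claimed lower bound, and suppose $\Re s\ge-\gamma$. Since $\gamma\le r_j/2$, we have $|s+r_j|\ge r_je^{-2\gamma/r_j}$. For $m\ge j$, the $(m,j)$ entry of $(sI+R)^{-1}$ therefore has modulus

$$\frac{\prod_{q=j}^{m-1}|R_{q+1,q}|}{\prod_{q=j}^m|s+r_q|}\le r_j^{-1}e^{18\gamma N_1}.$$

Bounding both factors in (5) by the Frobenius norm gives

$$\|Q(s)^{-1}\|\le36N_1^{7/3}e^{36\gamma N_1}\le36N_1^{7/3}\delta^{-1/2}.$$

Suppose that $s$ is an eigenvalue of the perturbed matrix polynomial $\widetilde Q$. On a path, $\|K\|,\|B\|\le4$. Hence (1), applied to $\widetilde Q$, gives $|s|\le6$, and so $\|\widetilde Q(s)-Q(s)\|\le28\delta$. Singularity of $\widetilde Q(s)$ then requires

$$1\le1008\,N_1^{7/3}\delta^{1/2}.$$

This contradicts $\delta^{1/2}\le N_1^{-5/2}/1024$. ∎

## VI. Summary

We asked whether a size-independent stability margin requires asymmetric control, for static, nonnegative, bounded gains on a lattice with reference vehicles on one face. With RPAV feedback it does, whenever the depth of the lattice grows. With RPRV feedback it does only for the 1-D platoon. Even there, heterogeneous symmetric gains raise the margin from order $N^{-2}$ to order $N^{-2/3}$.

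A size-independent margin obtained by symmetric control always requires exponential precision in the gains. At a fixed tolerance, the best symmetric RPRV margin is of order $1/N_1$. The exact decay exponent for the platoon with exact gains lies between $1/3$ and $2/3$, and remains open.

## Appendix

Each design above has links on which the velocity gain far exceeds the position gain. The following lemma shows why. It extends the RPRV part of the lemma in the appendix of [1] from proportional gains to gains with bounded ratios. The use of triangular truncation follows Kahan [14].

**Lemma 5.** *Consider a symmetric RPRV design on any graph, with $b_{jm}\le\tau k_{jm}$ on every link. Let $\lambda_1$ be the smallest eigenvalue of $K$. If $4\tau\sqrt{\lambda_1}\,\lceil\log_22N\rceil\le1$, then $S\le4\tau\lambda_1$.*

*In particular, for fixed $\tau$ and $D$, every such design on a sufficiently large square lattice has $S\le12\tau/N_1^2$.*

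*Proof.* If $\lambda_1=0$, then $S=0$. Otherwise, with $A$ as in (14), put

$$M=-A(1)^{-1}=\begin{bmatrix}K^{-1/2}BK^{-1/2}&K^{-1/2}\\-K^{-1/2}&0\end{bmatrix}.$$

Then $\|M\|\ge\lambda_1^{-1/2}$. Since $B\preceq\tau K$, we also have $0\preceq M+M^*\preceq2\tau I$.

In a Schur basis, the strictly upper triangular part of $M$ equals that of $M+M^*$. Repeated halving of the index set writes this part as a sum of $\lceil\log_22N\rceil$ matrices. Each consists of blocks of $M+M^*$ in disjoint rows and columns, so each has norm at most $2\tau$.

Some eigenvalue $\nu$ of $M$ therefore satisfies

$$|\nu|\ge\lambda_1^{-1/2}-2\tau\lceil\log_22N\rceil\ge\tfrac12\lambda_1^{-1/2},\qquad 0\le\Re\nu\le\tau .$$

Since $-1/\nu$ is a closed-loop eigenvalue, $S\le\Re\nu/|\nu|^2\le4\tau\lambda_1$. The last statement follows from $\lambda_1\le3/N_1^2$ and $N=N_1^D$. ∎
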